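\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,framed}

\newcommand{\E}{{\bf E}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\FN}[1]{\lVert #1 \rVert_F^2}
\newcommand{\AV}[1]{\mathbf{A}^{(#1)}}
\newcommand{\tv}[1]{\mathbf{t}^{(#1)}}
\newcommand{\TA}{\tilde{A}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Optimal Rank-$1$ Approximation using Length-Squared Sampling: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We show that $s$ independent length-squared samples from the rows of a matrix $A$ span the rows of a rank-$1$ matrix $\TA$ with $\E[\FN{A-\TA}] = (1+\frac1s)\cdot\FN{A-\pi_1(A)}$, where $\pi_1(A)$ is a best rank-$1$ approximation of $A$. The proof consists of completing a square and computing a variance. It gives the $(1+\veps)$-approximation theorem of Jaiswal and Kumar, and lowers the sample size from $O(1/\veps^4)$ to $\lceil 1/\veps\rceil$, which is the least possible.
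\end{abstract}

\section{Introduction}
Low-rank approximation is a standard way to summarise a dataset.
The data points are the rows $\AV{1},\dots,\AV{n}$ of a nonzero matrix $A\in\mathbb{R}^{n\times d}$, and the benchmark is a matrix $\pi_k(A)$ that minimises $\FN{A-X}$ over all $X$ of rank at most $k$.
As usual, we call any such $X$ a rank-$k$ matrix.
This note concerns $k=1$, where the task is to fit a line through the origin to the points.

We would like to find a good line inside the span of a few random rows.
{\em Length-squared sampling} picks row $i$ with probability
\[
p_i=\frac{\norm{\AV{i}}^2}{\FN{A}}.
\]
We say that the span of a sample {\em contains} a matrix if it contains every row of that matrix.
Frieze, Kannan and Vempala introduced this sampling scheme and proved an additive guarantee, whose rank-$1$ case is as follows.

\begin{theorem}[\cite{fkv04}; see also \cite{drvw06}]\label{thm:fkv}
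The span of $s$ independent length-squared samples from the rows of $A$ contains a rank-$1$ matrix $\TA$ with
\[
\E[\FN{A-\TA}]\le\FN{A-\pi_1(A)}+\frac1s\cdot\FN{A}.
\]
\end{theorem}

When the points lie close to a line, the second term can be far larger than the first.
Jaiswal and Kumar~\cite{jk20} proved that the same sampling scheme nevertheless gives a multiplicative guarantee: for $0<\veps<1$, a sample of size $s=\Omega(1/\veps^4)$ yields expected error at most $(1+\veps)\cdot\FN{A-\pi_1(A)}$.
They also asked whether so many samples are needed.
We give a short proof of their theorem in the following sharper form.

\begin{theorem}[Main result]\label{thm:main}
For every $s\ge1$, the span of $s$ independent length-squared samples from the rows of $A$ contains a rank-$1$ matrix $\TA$ with
\[
\E[\FN{A-\TA}]=\Bigl(1+\frac1s\Bigr)\cdot\FN{A-\pi_1(A)}.
\]
In particular, $\E[\FN{A-\TA}]\le(1+\veps)\cdot\FN{A-\pi_1(A)}$ whenever $s\ge1/\veps$.
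\end{theorem}

The proof, given in Section~\ref{sec:proof}, uses no earlier result, not even the singular value decomposition.
The algorithm is unchanged: project the rows of $A$ onto the span of the sample, and take the best rank-$1$ approximation of the result.
This finds the best rank-$1$ matrix in the span, which is at least as good as $\TA$.
So the two-pass streaming algorithm described in~\cite{jk20} needs to sample only $\lceil1/\veps\rceil$ rows.

\subsection{Related work}
The only earlier proof of the multiplicative guarantee that we know is the original one~\cite{jk20}.
It applies Theorem~\ref{thm:fkv} when the optimal error exceeds $\veps^3\FN{\pi_1(A)}$.
Otherwise it discards the sampled rows that make too large an angle with the best line, and averages rescaled copies of the others.
That average is biased, and much of the analysis, which has seven lemmas and two facts, goes into controlling the bias.
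Our proof uses an unbiased average and treats all matrices and all rows alike.

The average we use is not new.
Both it and the computation of its moments come from the proof of Theorem~\ref{thm:fkv} in~\cite{fkv04,drvw06}, where its variance is bounded by $\FN{A}/s$.
Our contribution is the observation that, if one keeps the squared mean that this bound drops, the variance is exactly $\FN{A-\pi_1(A)}/s$.

Multiplicative guarantees for every rank $k$ are known for other ways of choosing rows, including adaptive and volume sampling~\cite{drvw06,dv06} and leverage-score sampling~\cite{dmm08}.
In particular, Guruswami and Sinop~\cite{gs12} obtain the same factor $1+1/s$ for $k=1$.
They choose the $s$ rows jointly by volume sampling, and their approximation is the projection onto the whole span, which may have rank $s$.
For $s=1$ the two sampling schemes coincide, and the factor $2$ goes back to Deshpande {\it et al.}~\cite{drvw06}.

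\section{Rank-$1$ approximation}\label{sec:proof}
The idea is to write $\pi_1(A)$ as a column times a row, keep the column, and estimate the row from the sample.
The extra error is then the variance of the estimate.
For one sample this variance equals the optimal error, and averaging $s$ samples divides it by $s$.

Zero rows are never sampled and can be approximated by zero rows at no cost, so we delete them and assume that every $p_i$ is positive.
Write $\pi_1(A)$ as the product of a unit column vector $\bu=(u_1,\dots,u_n)^T$ and a row vector, and put
\[
\bw=\sum_i u_i\AV{i},\qquad r^2=\FN{A-\pi_1(A)}.
\]
From the sampled indices $i_1,\dots,i_s$ we build $\TA$ as follows.

\begin{framed}
\noindent{\tt Estimate($i_1,\dots,i_s$)}\\
\hspace*{0.2in}- For $j=1,\dots,s$: \ $\tv{j}\leftarrow (u_{i_j}/p_{i_j})\cdot\AV{i_j}$\\
\hspace*{0.2in}- $\bt\leftarrow\frac1s\,(\tv{1}+\dots+\tv{s})$\\
\hspace*{0.2in}- $\TA\leftarrow\bu\bt$, the matrix whose $i^{th}$ row is $u_i\bt$
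\end{framed}

The vector $\bt$ is a linear combination of sampled rows, so $\TA$ is a rank-$1$ matrix in their span.\footnote{If rank exactly $1$ is wanted and $\bt=0$, use instead the projection of $A$ onto the line through a sampled row. This does not increase the error.}
The construction only certifies that a good matrix exists, so it is free to use $\bu$.
The first lemma expresses the error in terms of the distance to $\bw$.

\begin{lemma}\label{lem:square}
We have $r^2=\FN{A}-\norm{\bw}^2$, and $\FN{A-\bu\bx}=r^2+\norm{\bx-\bw}^2$ for every row vector $\bx\in\mathbb{R}^d$.
\end{lemma}
\begin{proof}
Expanding $\sum_i\norm{\AV{i}-u_i\bx}^2$ and using $\sum_i u_i^2=1$ gives
\[
\FN{A-\bu\bx}=\FN{A}-2\langle\bw,\bx\rangle+\norm{\bx}^2
=\bigl(\FN{A}-\norm{\bw}^2\bigr)+\norm{\bx-\bw}^2.
\]
The matrices $\bu\bx$ have rank at most $1$ and include $\pi_1(A)$, so the minimum of the left side over $\bx$ is $r^2$.
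The minimum of the right side is $\FN{A}-\norm{\bw}^2$.\qed
\end{proof}

The second lemma computes the variance of the estimate.

\begin{lemma}\label{lem:variance}
$\E[\norm{\bt-\bw}^2]=r^2/s$.
\end{lemma}
\begin{proof}
For each $j$,
\[
\E[\tv{j}]=\sum_i u_i\AV{i}=\bw,\qquad
\E[\norm{\tv{j}}^2]=\sum_i u_i^2\,\frac{\norm{\AV{i}}^2}{p_i}=\FN{A}.
\]
Hence $\E[\norm{\tv{j}-\bw}^2]=\FN{A}-\norm{\bw}^2$, which is $r^2$ by Lemma~\ref{lem:square}.
The vectors $\tv{j}-\bw$ are independent and have mean zero, so their average $\bt-\bw$ has expected squared norm $r^2/s$.\qed
\end{proof}

Taking $\bx=\bt$ in Lemma~\ref{lem:square} and applying Lemma~\ref{lem:variance}, we get
\[
\E[\FN{A-\TA}]=r^2+\E[\norm{\bt-\bw}^2]=\Bigl(1+\frac1s\Bigr)\,r^2,
\]
which proves Theorem~\ref{thm:main}.

\section{Conclusion and Open Problems}
The argument suggests three further questions.
\begin{enumerate}
\item Can fewer than $\lceil1/\veps\rceil$ rows give a $(1+\veps)$-approximation for every matrix?
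\item What does the same calculation give for rank $k>1$?
\item Is there a comparably short analysis when the cost of a line is the sum of the $q^{th}$ powers of the distances, for $q\ne2$?
\end{enumerate}

The answer to the first question is no, however the rows are chosen.
We recall an example of Deshpande and Vempala~\cite{dv06}, with the analysis from~\cite[Lemma~6.1]{gs12}.
Let $n>s$ and $\delta>0$, and take $A$ with $AA^T=J+\delta I$, where $J$ is the $n\times n$ all-ones matrix.
The eigenvalues of $AA^T$ are $n+\delta,\delta,\dots,\delta$, so $r^2=(n-1)\delta$.
Any $m$ distinct rows have Gram determinant $\delta^{m-1}(m+\delta)$.
Dividing the value for $m=s+1$ by that for $m=s$ shows that the span of any $s$ distinct rows is at squared distance $\delta(1+\frac1{s+\delta})$ from each of the other $n-s$ rows.
So every matrix in the span of at most $s$ rows has error at least
\[
\frac{n-s}{n-1}\Bigl(1+\frac1{s+\delta}\Bigr)\cdot r^2.
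\]
The factor tends to $1+1/s$ as $n\to\infty$ and $\delta\to0$.
Together with Theorem~\ref{thm:main}, this shows that the worst-case sample size is exactly $\lceil1/\veps\rceil$, and settles the third question of~\cite{jk20}.

For the second question, run {\tt Estimate} on the same sample with each of the top $k$ left singular vectors in place of $\bu$, and let $\TA$ be the sum of the results.
The estimate for the singular value $\sigma_\ell$ has variance $(\FN{A}-\sigma_\ell^2)/s$.
The singular vectors are orthonormal, so these variances add to the optimal error, and
\[
\E[\FN{A-\TA}]=\Bigl(1+\frac1s\Bigr)\cdot\FN{A-\pi_k(A)}+\frac{k-1}{s}\cdot\FN{A}.
\]
The additive term vanishes precisely when $k=1$.
This agrees with the example in~\cite{jk20} that rules out a multiplicative guarantee for $k=2$.

We leave the third question open, since both of our lemmas depend on expanding a square.

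\end{document}
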